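# The Exact Cost of a Running Recommendation in Best Arm Identification under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-budget best arm identification under pure $\epsilon$-differential privacy, error probabilities are measured against the transportation exponent $\tau^*$ of Chen et al. [2026]. We ask what it costs to announce the current best guess after every round, rather than once at the end. Without privacy this costs nothing, and a single private announcement after $n$ rounds can have error $e^{-n\tau^*}$. We prove that, for every two-armed Bernoulli instance, private announcements in all rounds $n\le T$ require these bounds to be inflated by exactly the factor
$$\exp\Big(\sqrt{2\kappa\epsilon T\log 2}+O\big((T\log T)^{1/3}\big)\Big).$$
Here $\kappa$ is the shorter of the two total-variation steps in the optimal transport defining $\tau^*$. For a private running mean, the optimal factor in the private Chernoff bound is $\exp(\sqrt{2\epsilon T\log2}+O(\log T))$. The lower bounds hold for all adaptive randomized policies. The upper bounds use a private register that answers any number of threshold comparisons at total privacy cost $\epsilon$.

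## 1 Introduction

In best arm identification (BAI), a learner samples several unknown distributions and recommends the one that appears to have the largest mean. Under a fixed budget, the usual measure of quality is the exponential decay rate of the error probability [Audibert et al., 2010; Kaufmann et al., 2016]. Many experiments, such as monitored trials and A/B tests, also report their current leader while they run.

When rewards are sensitive, these interim reports must be private too. Chen et al. [2026] study fixed-budget BAI with a differentially private (DP) transcript. They identify an exponent $\tau^*$, built from a divergence that combines total variation and relative entropy. Their algorithm computes private means and a private leader in every round, using Laplace trees. As they point out, its guarantee is conditional on the history and does not give the same rate for the unconditional error probability.

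This suggests a question. **Can a private leader, announced in every round, be as reliable as a private leader announced only once?** Continual counting adds only polylogarithmic error on a typical run, so one might expect the logarithm of the error probability to rise by a polylogarithmic amount. We show that this is true under weak privacy. Under strong privacy the rise is of order $\sqrt T$ for the best possible policy, and we find its constant.

**Contributions.** First, we prove lower bounds for running recommendations and running means, through a potential defined by fractional covers with intervals. Second, we introduce a private comparison register whose privacy loss does not grow with the number of comparisons. Third, we use it to match both lower bounds, including their leading constants. Finally, we give guarantees for unknown means, for $K$ arms under any fixed design, and for weak privacy. All error probabilities in this paper are unconditional.

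## 2 Related Work

**Fixed-budget error exponents.** Degenne [2023] and Goldberger [2026] show that, in general, no single policy attains the best static exponent on every instance. Chen et al. [2024] give order-wise bounds on private exponents, and Chen et al. [2026] introduce $\tau^*$. These results concern the term of order $T$ in the log error probability. The cost studied here is a second-order term, present even when the two means are known up to their order.

**Private transportation geometry.** The divergence we use is due to Azize et al. [2025]. They show that it governs the tails of a sum of $n$ Bernoulli variables plus $o(n)$ Laplace variables, so batching can preserve the exponent to first order. Jourdan and Azize [2025] use geometric batches in fixed-confidence BAI. Jacobsen et al. [2026] discuss the trade-off between noise and latency for private e-processes, and match the one-shot rate up to a constant factor. These are the closest earlier results. We know of no earlier lower bound on the loss studied here.

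**Continual release.** The tree mechanism is due to Dwork et al. [2010] and Chan et al. [2011]. Bairaktari et al. [2026] and Harrison and Leeman [2026] show that its polylogarithmic maximum error has the optimal order. Our question concerns events of probability $e^{-\Theta(T)}$, which those results do not address.

## 3 Problem Setting

Fix $\epsilon>0$. Constants in $O(\cdot)$ may depend on $\epsilon$ and on the instance, but not on $T$. For $q,\mu\in(0,1)$, let
$$d(q,\mu)=\min_{u\in(0,1)}\{\epsilon|q-u|+\mathrm{kl}(u,\mu)\}.$$
For a Bernoulli instance $\theta=(\mu_1,\dots,\mu_K)$ with a unique best arm, Chen et al. [2026] define
$$\tau^*(\theta)=\sup_{\lambda\in\Delta_{[K]}}\ \inf_{\theta'\in\mathrm{Alt}(\theta)}\ \sum_a\lambda_a\,d(\theta'_a,\mu_a).$$
Here $\Delta_{[K]}$ is the simplex and $\mathrm{Alt}(\theta)$ is the set of instances in which that arm is not optimal.

**Differential privacy.** In round $n\le T$, a policy pulls $A_n$, observes $X_n\in\{0,1\}$ and announces an arm $\hat a_n$. It may use the whole past and internal randomness. For a transcript $y=(A_1,\hat a_1,\dots,A_n,\hat a_n)$, let $\pi(y\mid x)$ be its probability when the rewards returned are $x_1,\dots,x_n$.

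The policy is $\epsilon$-DP if $\pi(y\mid x)\le e^\epsilon\pi(y\mid x')$ whenever $x,x'$ differ in one coordinate. This is the reward-table definition of Chen et al. [2026], applied to the longer transcript, because a fixed transcript reads $n$ distinct table entries.

**Overhead.** For two arms, label them $+1$ and $-1$, and let $\theta=(\mu_1,\mu_2)$ with $0<\mu_2<\mu_1<1$. For $h=\pm1$, let $\mathbb P_h$ be the law under which arm $h$ has mean $\mu_1$ and arm $-h$ has mean $\mu_2$.

**Definition 3.1 (Running recommendation).** The overhead of a policy on $\theta$ is the least $r\ge0$ such that
$$\mathbb P_h(\hat a_n\ne h)\le e^{\,r-n\tau^*(\theta)}\qquad\text{for all } n\le T,\ h=\pm1 .$$
Its infimum over $\epsilon$-DP policies is $\Gamma_T(\theta)$.

**Definition 3.2 (Running mean).** An estimator observes an i.i.d. $\mathrm{Ber}(\mu)$ stream and publishes a real number $m_n$ after each observation. Its overhead is the least $r\ge0$ such that, for all $n\le T$ and $q,\mu\in(0,1)$,
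$$\mathbb P_\mu(m_n\ge q)\le e^{\,r-nd(q,\mu)}\ \text{ if }q\ge\mu,\qquad \mathbb P_\mu(m_n\le q)\le e^{\,r-nd(q,\mu)}\ \text{ if }q\le\mu .$$
Its infimum over estimators for which $(m_1,\dots,m_T)$ is $\epsilon$-DP is $\Gamma_T^{\rm mean}$.

Write $S_n=X_1+\dots+X_n$. If only one round $n$ matters, both requirements can be met with $r=0$. For the mean, release $(S_n+\mathrm{Lap}(1/\epsilon))/n$. For the recommendation, pull one arm throughout and threshold this estimate (Appendix A). Without privacy, $S_n/n$ meets both requirements with $r=0$ in all rounds at once.

## 4 Lower Bound

Let $p\in(\mu_2,\mu_1)$ be the unique point with $d(p,\mu_1)=d(p,\mu_2)$. The common value is $\tau^*(\theta)$. Let $u_a$ be the minimizer in the definition of $d(p,\mu_a)$. Explicitly, with $\operatorname{logit}q=\log\frac q{1-q}$,
$$t_a=\min\{\epsilon,\ |\operatorname{logit}\mu_a-\operatorname{logit}p|\},\qquad \operatorname{logit}u_1=\operatorname{logit}\mu_1-t_1,\qquad \operatorname{logit}u_2=\operatorname{logit}\mu_2+t_2 .$$
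Appendix A verifies these facts. We have $u_2\le p\le u_1$, and we define
$$\kappa=\kappa(\theta)=\min\{u_1-p,\ p-u_2\}\in[0,\tfrac12).$$
Thus $\kappa>0$ exactly when the optimal transport has a total-variation step on both arms. In that case $t_1=t_2=\epsilon$.

**Theorem 4.1 (Lower Bound).** For every two-armed instance $\theta$,
$$\Gamma_T(\theta)\ge\sqrt{2\kappa\epsilon T\log2}-O(T^{1/3}).$$
Moreover,
$$\Gamma_T^{\rm mean}\ge\sqrt{2\epsilon T\log2}-3\log T-O(1).$$

The proof is in Appendix B.

**Discussion of Theorem 4.1.** Consider testing the all-ones stream against the all-zeros stream, with error at most $e^{r-\epsilon n/2}$ in round $n$. By group privacy, on any stream the announcements must reveal the sign of $S_n-n/2$ once its size exceeds about $r/\epsilon$. They therefore distinguish $e^{\Omega(\epsilon T/r)}$ zigzag streams that end in a tie.

Each such stream is at distance $T/2$ from both hypotheses, so each contributes about $e^{-\epsilon T/2}$ to the final error. This forces $r=\Omega(\epsilon T/r)$.

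This heuristic combines a packing argument [Hardt and Talwar, 2010] with the classical zigzag packing of Lipschitz functions [Kolmogorov and Tikhomirov, 1959]. To obtain the constant we also use causality, through a potential that tracks the partial sums compatible with each transcript.

## 5 Live-Pri-BAI: A Methodology Attaining the Lower Bound

When $\kappa>0$, setting aside a fixed fraction of the privacy budget for monitoring would reduce the exponent. We therefore use one mechanism for both monitoring and deciding.

**Private comparison register.** The register holds a hidden real number $Z$, initially $0$. It has two operations.

- $\mathrm{Add}(v)$ replaces $Z$ by $Z+v$.
- $\mathrm{Compare}(c)$ returns $\sigma\in\{\pm1\}$ with probability $q_\sigma=(1+e^{-\sigma\epsilon(Z-c)})^{-1}$. It then adds the jump $J=\frac\sigma\epsilon\log(1/q_\sigma)$ to $Z$.

Two properties follow directly.

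**(R1)** *Every answer is true after the jump.* The new value $Z'$ satisfies $\sigma(Z'-c)=\frac1\epsilon\log(1+e^{\sigma\epsilon(Z-c)})>0$.

**(R2)** *For fixed inputs, a sequence of answers has probability $\exp(-\epsilon\sum|J|)$*, where the sum is over its jumps.

**Theorem 5.1 (Differential Privacy).** Suppose each reward $X\in[0,1]$ is used only once, by adding $\pm X$ plus a constant to one register. Suppose all arms, signs, constants, registers, comparison times and thresholds are chosen from earlier answers. Then the sequence of all answers is $\epsilon$-DP.

The proof is in Appendix C. The theorem covers both algorithms below.

**Private running statistics.** Algorithm 1 keeps a public interval for $S_n$ and bisects it when it becomes too wide. Each bisection doubles the number of possible transcripts, so the permitted width shrinks to compensate.

> **Algorithm 1 (running mean).** Set $R=\sqrt{2\epsilon T\log2}$ and $\alpha=\beta=k=0$. In round $n$:
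> 1. Call $\mathrm{Add}(X_n)$ and set $\beta\leftarrow\beta+1$.
> 2. While $\epsilon(\beta-\alpha)/2>R-k\log2$: let $c=(\alpha+\beta)/2$; set $\alpha\leftarrow c$ if $\mathrm{Compare}(c)=+1$ and $\beta\leftarrow c$ otherwise; set $k\leftarrow k+1$.
> 3. Publish $m_n=(\alpha+\beta)/(2n)$.

**Sampling rule.** Algorithm 2 knows the two means but not their order. It has two cases.

- *Case I: $t_1=t_2=\epsilon$.* Pull the current leader if $p-u_2\le u_1-p$. Otherwise pull the other arm.
- *Case II: $\min(t_1,t_2)<\epsilon$.* Here $\kappa=0$. Always pull arm $+1$. Put $h_0=+1$ if $t_1<\epsilon$, and $h_0=-1$ otherwise.

**Checkpoints and alarms.** Set
$$\zeta=\frac{(\log T)^{2/3}}{T^{1/3}},\qquad b=\kappa+\frac\zeta8,\qquad \delta=\frac{\log T}{\min(t_1,t_2)},\qquad D=\frac{2\epsilon\delta}{\zeta},\qquad R=\sqrt{2\epsilon bT\log2}.$$
The leader is refreshed at checkpoints $n_1<n_2<\cdots$, defined by $n_0=0$ and
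$$n_{k+1}=n_k+\Big\lceil\frac{R-k\log2}{\epsilon b}\Big\rceil\qquad\text{while }k\log2<R. \tag{5.1}$$
Between checkpoints, an alarm overturns the leader if the register moves against it faster than slope $b$.

> **Algorithm 2 (Live-Pri-BAI).** Start with leader $\ell=+1$, center $C=0$ and refresh time $m=0$. In round $n$:
> 1. Pull $A_n$ by the sampling rule. Call $\mathrm{Add}(v_n)$ with $v_n=A_n(X_n-p)$.
> 2. If $n$ is a checkpoint, set $\ell\leftarrow\mathrm{Compare}(C)$ and $m\leftarrow n$.
> 3. Otherwise call $\mathrm{Compare}\big(C-\ell\,(b(n-m)+D)\big)$. If the answer is $-\ell$, raise an alarm: set $\ell\leftarrow-\ell$ and $m\leftarrow n$; *charge* the alarm to $h'$, the new leader in Case I or $h_0$ in Case II; and set $C\leftarrow C+h'\delta$.
> 4. Announce $\hat a_n=\ell$.

**Relation to known mechanisms.** One logistic answer is a two-outcome exponential mechanism [McSherry and Talwar, 2007]. Private threshold monitoring goes back to the sparse vector technique [Dwork et al., 2009], and Kaplan et al. [2021] extend its lifetime by removing influential records. Contractions appear in the privacy analysis of Feldman et al. [2018]. Property (R2) resembles the inverse sensitivity mechanism [Asi and Duchi, 2020]. The feature we need is that the contraction of $Z$ pays exactly for each answer, so (R2) holds with the full $\epsilon$.

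## 6 Upper Bound

**Theorem 6.1 (Upper Bound).** Algorithm 2 has overhead at most $\sqrt{2\kappa\epsilon T\log2}+O((T\log T)^{1/3})$. Algorithm 1 satisfies, for every fixed stream in $[0,1]^T$ and every $n\le T$,
$$\mathbb E\,e^{\epsilon|nm_n-S_n|}\le e^{\sqrt{2\epsilon T\log2}}, \tag{6.1}$$
and has overhead at most $\sqrt{2\epsilon T\log2}$. With Theorem 4.1, this gives
$$\boxed{\ \Gamma_T(\theta)=\sqrt{2\kappa(\theta)\,\epsilon T\log2}+O\big((T\log T)^{1/3}\big),\qquad \Gamma_T^{\rm mean}=\sqrt{2\epsilon T\log2}+O(\log T).\ }$$

**Proposition 6.2.**

(a) *Unknown means.* One $\epsilon$-DP policy, depending only on $\epsilon$ and $T$, has overhead at most $\sqrt{\epsilon T\log2}+\epsilon/2$ on every two-armed instance with $\kappa>0$. Since $\sup_\theta\kappa(\theta)=1/2$, no smaller leading constant holds on all these instances.

(b) *Many arms.* Pull $K$ arms on any deterministic schedule with counts $N_{a,n}$. Run Algorithm 1 on each arm and announce the arm with the largest estimate. This policy is $\epsilon$-DP. In every round $n\le T$ by which all arms have been pulled, its error probability is at most
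$$(K-1)\exp\Big(2\sqrt{2\epsilon T\log2}-\inf_{\theta'\in\mathrm{Alt}(\theta)}\sum_aN_{a,n}\,d(\theta'_a,\mu_a)\Big).$$

(c) *Weak privacy.* If $\max(t_1,t_2)<\epsilon$, then $\Gamma_T(\theta)=O(\log^2T)$.

Both results are proved in Appendix D.

**Comparison with existing private estimators.** When $n$ is a power of two, the tree estimator of Chen et al. [2026] contains a single Laplace variable, of scale $L/\epsilon$ with $L=\lceil\log_2T\rceil+1$. This variable exceeds $n$ with probability $\frac12e^{-\epsilon n/L}$, so the overhead is linear in $T$. Batching with the bound of Azize et al. [2025] reduces the overhead to $o(T)$. Algorithm 1 is optimal up to an additive $O(\log T)$. Its interval has width of order $\sqrt{T/\epsilon}$, so it does not replace the tree when typical accuracy is the goal.

**Proof sketch.** By (R1) and (R2), each answer sequence obeys a Chernoff bound with any tilt up to $\epsilon$. Summing over $k$ checkpoint answers costs $k\log2$. A leader last refreshed in round $m$ costs another $\epsilon b(n-m)$. Schedule (5.1) keeps the total below $R$. Each alarm contributes a factor at most $1/T$, which pays for the choice of its time.

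## 7 A Worked Example

For $\theta=(\mu,1-\mu)$ with $\mu>1/2$, we have $p=1/2$ and
$$\kappa=\tfrac12\tanh\big(\tfrac12(\operatorname{logit}\mu-\epsilon)_+\big).$$
The optimal overhead is therefore $O(\log^2T)$ for $\epsilon>\operatorname{logit}\mu$ and $\Theta(\sqrt T)$ for $\epsilon<\operatorname{logit}\mu$.

For $\mu=0.9$ and $\epsilon=1$, we get $\tau^*\approx0.341$, $\kappa\approx0.268$ and $\Gamma_T/\sqrt T\to0.61$, to two decimals. The best running guarantee is thus the one-shot guarantee delayed by about $1.8\sqrt T$ rounds.

## 8 Conclusion

A private running recommendation can keep the exponent $\tau^*$. When privacy binds on both arms, it must pay a factor $\exp((1+o(1))\sqrt{2\kappa\epsilon T\log2})$, and this factor is attainable. The policy attaining each instance's constant knows the two means up to order; for unknown means we attain the optimal worst-case constant. We have not determined the constant for $K\ge3$, or the exact order of $\Gamma_T(\theta)$ when $\kappa=0$.

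## Appendix A. Properties of the Privacy-Aware Divergence

Let $\Lambda_\mu(t)=\log(1-\mu+\mu e^t)$. The closed form of $d$ [Azize et al., 2025; Jourdan and Azize, 2025] can be written as
$$d(q,\mu)=\max_{|t|\le\epsilon}\{tq-\Lambda_\mu(t)\}. \tag{A.1}$$
Indeed, for $|t|\le\epsilon$ and any $u$,
$$tq-\Lambda_\mu(t)=t(q-u)+tu-\Lambda_\mu(t)\le\epsilon|q-u|+\mathrm{kl}(u,\mu).$$
Equality holds when $t$ is $\operatorname{logit}q-\operatorname{logit}\mu$ clipped to $[-\epsilon,\epsilon]$ and $u=\Lambda'_\mu(t)$. This maximizer $t$ is unique, so it equals $\partial_qd(q,\mu)$. This gives the existence and uniqueness of $p$, and the formulas for $u_a$.

Let $\tau=d(p,\mu_1)=d(p,\mu_2)$. Alternatives approaching $(p,p)$ show that $\tau^*\le\tau$. By convexity,
$$d(q_1,\mu_1)\ge\tau-t_1(q_1-p),\qquad d(q_2,\mu_2)\ge\tau+t_2(q_2-p).$$
The design proportional to $(t_2,t_1)$ therefore has cost at least $\tau$ whenever $q_1\le q_2$. Hence $\tau^*=\tau$. Also $\tau^*\le\epsilon\min(\mu_1-p,p-\mu_2)\le\epsilon/2$.

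By (A.1), $\tau^*=-t_1p-\Lambda_{\mu_1}(-t_1)=t_2p-\Lambda_{\mu_2}(t_2)$. So for $x\in\{0,1\}$,
$$\mathrm{Ber}(\mu_1)(x)\,e^{-t_1(x-p)}=e^{-\tau^*}\mathrm{Ber}(u_1)(x),\qquad \mathrm{Ber}(\mu_2)(x)\,e^{t_2(x-p)}=e^{-\tau^*}\mathrm{Ber}(u_2)(x). \tag{A.2}$$

Finally, $\mathbb P(\mathrm{Lap}(1/\epsilon)\ge z)\le e^{-tz}$ for all real $z$ and $0\le t\le\epsilon$. Condition on $S_n$ and apply (A.1). This proves the one-round claims in Section 3, with threshold $p$ for the recommendation.

## Appendix B. Proof of Lower Bound

### B.1 A lemma on private trees

A *private tree of depth $N\ge1$* is a finite rooted tree with levels $\mathcal Y_0,\dots,\mathcal Y_N$. It carries numbers $Q(y\mid\omega)\ge0$, for $y\in\mathcal Y_k$ and $\omega\in\{\pm1\}^k$, with three properties:

- The root has value $1$.
- For either value of $\omega_{k+1}$, summing $Q(y'\mid\omega,\omega_{k+1})$ over the children $y'$ of $y$ gives $Q(y\mid\omega)$.
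- Flipping one coordinate of $\omega$ changes $Q(y\mid\omega)$ by a factor at most $e^\epsilon$.

For $y\in\mathcal Y_k$, put $a_y=e^{\epsilon k/2}Q(y\mid-\mathbf 1)$ and $b_y=e^{\epsilon k/2}Q(y\mid+\mathbf 1)$.

**Lemma B.1.** There is a constant $C_\epsilon$ such that every private tree satisfies
$$\sum_{k=0}^N\sum_{y\in\mathcal Y_k}w_y\ \ge\ \frac{e^{\sqrt{\gamma N}}}{C_\epsilon N}$$
in each of the following cases:

(a) $w_y=\min(a_y,b_y)$ and $\gamma=\epsilon\log2$;

(b) $w_y=\sqrt{a_yb_y}$ and $\gamma=2\epsilon\log2$.

*Proof.* **Step 1: a convex weight.** For real $s$, let $F(s)=(e^{\sqrt{\gamma s_+}}-e)_+$. This function is nondecreasing and convex, since $e^{\sqrt x}$ is increasing and convex for $x\ge1$. We claim that
$$F(s+m)\le2F(s)\qquad\text{if } s>0\text{ and }0\le\gamma m\le2(\sqrt{\gamma s}-1)\log2. \tag{B.1}$$
Put $v=\sqrt{\gamma s}\ge1$. Then $\sqrt{\gamma(s+m)}\le v+\gamma m/(2v)\le v+(1-1/v)\log2$. Since $2^x\le1+x$ on $[0,1]$,
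$$e^{\sqrt{\gamma(s+m)}}\le2e^v-e^v/v\le2e^v-e.$$
Subtracting $e$ proves (B.1).

**Step 2: costs of intervals.** An interval at level $k$ is a nonempty set $I=\{\alpha,\alpha+1,\dots,\beta\}\subset\mathbb Z+k/2$. Define its size by
$$g(I)=\min(-\alpha,\beta)+\tfrac12\ \text{ in case (a)},\qquad g(I)=\tfrac12(\beta-\alpha+1)\ \text{ in case (b)}.$$
Put $s_k=N-k-1$ and $\rho_k=\sqrt{\gamma(s_k)_+}-1$. The cost of $I$ is
$$c_k(I)=F(s_k+2g(I)).$$
Size and cost are nondecreasing under inclusion. A singleton has $g\le\frac12$, so it costs at most $F(N-k)$.

Suppose $I$ ends at $z-\frac12$ and $I'$ starts at $z+\frac12$. Call them adjacent, and let $U=I\cup I'$ have endpoints $\alpha,\beta$. We claim that
$$c_k(U)\le c_k(I)+c_k(I')\qquad\text{if }\epsilon g(U)\le\rho_k. \tag{B.2}$$

In case (a), $g(I)=\min(\frac12-\alpha,z)$ and $g(I')=\min(-z,\beta+\frac12)$. If either is at least $g(U)$, the claim is immediate. Otherwise $g(I)=z$, $g(I')=-z$ and $g(U)>0$, which forces $s_k>0$. Convexity gives $c_k(I)+c_k(I')\ge2F(s_k)$. Now apply (B.1) with $s=s_k$ and $m=2g(U)$.

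In case (b), $g(I)+g(I')=g(U)>0$, so again $s_k>0$. Convexity gives $c_k(I)+c_k(I')\ge2F(s_k+g(U))$. Apply (B.1) with $s=s_k+g(U)$ and $m=g(U)$.

In both applications $\gamma m=2\epsilon g(U)\log2\le2\rho_k\log2$, as (B.1) requires.

**Step 3: fractional covers.** For a finitely supported $\phi\ge0$ on $\mathbb Z+k/2$, let
$$\Psi_k(\phi)=\min\Big\{\sum_Ix_Ic_k(I):\ x_I\ge0,\ \sum_Ix_I\mathbf 1_I\ge\phi\Big\}.$$
It suffices to use subintervals of any interval containing the support, so this is a finite linear program. The functional $\Psi_k$ is monotone and subadditive.

Define $\phi^+(z)=\max\{\phi(z-\frac12),\phi(z+\frac12)\}$, a function at level $k+1$. For an interval $H$, let $H^+$ be obtained by moving both endpoints outward by $\frac12$. Then $g(H^+)=g(H)+\frac12$. We claim that
$$\Psi_k(\phi)\le\Psi_{k+1}(\phi^+)\qquad\text{if $\phi$ is supported in $H$ and }\epsilon g(H^+)\le\rho_{k+1}. \tag{B.3}$$

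Among the optimal covers of $\phi^+$ by subintervals of $H^+$, choose one with least total weight $\sum x_I$. No two adjacent intervals both have positive weight. Otherwise, moving their common weight to their union would preserve the cover and lower the total weight, without raising the cost, by (B.2).

Fix $z\in H$. Both points $z\pm\frac12$ are covered with weight at least $\phi(z)$. Either no weighted interval ends at $z-\frac12$, or none starts at $z+\frac12$. So the intervals containing both points have total weight at least $\phi(z)$.

Discard the singletons, and move the endpoints of every other interval inward by $\frac12$. The result covers $\phi$. Each size drops by $\frac12$ and $s_k=s_{k+1}+1$, so each remaining cost is unchanged. This proves (B.3).

**Step 4: profiles.** For $y\in\mathcal Y_k$, define
$$\phi_y(z)=\max\Big\{Q(y\mid\omega):\ \tfrac12\textstyle\sum_i\omega_i=z\Big\},$$
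with value $0$ for $|z|>k/2$. Extending a maximizing $\omega$ by either sign shows that
$$\phi_y^+\le\sum_{y'\text{ child of }y}\phi_{y'}. \tag{B.4}$$
Flipping coordinates one at a time gives
$$\phi_y(z)\le\min\{a_ye^{\epsilon z},\ b_ye^{-\epsilon z}\}. \tag{B.5}$$

Let $k<N$. Nodes with $w_y=0$ have $\phi_y=0$ and can be ignored. Put $\rho=\rho_{k+1}-\epsilon$. Write $\phi_y=\phi'+\phi''$, where $\phi'$ keeps the values exceeding $w_ye^{-\rho}$ and $\phi''$ keeps the others.

Suppose $\phi'\ne0$, and let $H=\{\alpha,\dots,\beta\}$ be the smallest interval containing its support. By (B.5),
$$a_ye^{\epsilon\alpha}>w_ye^{-\rho},\qquad b_ye^{-\epsilon\beta}>w_ye^{-\rho}.$$
In case (a), one of these inequalities gives $\min(-\alpha,\beta)<\rho/\epsilon$. In case (b), their product gives $(\beta-\alpha)/2<\rho/\epsilon$. Either way, $\epsilon g(H^+)\le\rho+\epsilon=\rho_{k+1}$. So (B.3) and (B.4) give
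$$\Psi_k(\phi')\le\sum_{y'\text{ child of }y}\Psi_{k+1}(\phi_{y'}).$$
This inequality also holds if $\phi'=0$.

Cover $\phi''$ by at most $k+1\le N$ singletons. Since $F(N-k)\le e^{\rho_{k+1}+1+\sqrt{2\gamma}}$,
$$\Psi_k(\phi'')\le Nw_ye^{-\rho}F(N-k)\le C_0Nw_y,\qquad C_0=e^{1+\epsilon+\sqrt{2\gamma}}.$$

**Step 5: telescoping.** Let $\Phi_k=\sum_{y\in\mathcal Y_k}\Psi_k(\phi_y)$. Step 4 gives
$$\Phi_k\le\Phi_{k+1}+C_0N\sum_{y\in\mathcal Y_k}w_y .$$
Every interval containing $0$ has $g\ge\frac12$, so $\Phi_0\ge F(N)$. Singletons at level $N$ cost nothing, so $\Phi_N=0$. Therefore
$$e^{\sqrt{\gamma N}}\le e+C_0N\sum_k\sum_{y\in\mathcal Y_k}w_y.$$
The root has $w_y=1$, and $C_0\ge e$. The lemma follows with $C_\epsilon=2C_0$, using the larger value of $\gamma$ in $C_0$. ∎

### B.2 Running means

Take an $\epsilon$-DP estimator with overhead $r$. Let $j_n\in\{0,\dots,n\}$ be $nm_n$, clipped to $[0,n]$ and rounded down. The sequences $(j_1,\dots,j_k)$ form a private tree of depth $T$, with inputs $\omega_i=2x_i-1$.

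Let $\mu\to0$ and $\mu\to1$ in Definition 3.2, and use (A.1) with $t=\pm\epsilon$. This gives
$$\mathbb P(j_n=j\mid\text{all zeros})\le e^{r-\epsilon j},\qquad \mathbb P(j_n=j\mid\text{all ones})\le e^{r-\epsilon(n-j-1)}.$$
The first bound is trivial for $j=0$ and follows from $q\uparrow1$ for $j=n$. The second is trivial for $j\ge n-1$.

Apply Cauchy–Schwarz separately to the nodes with each value of $j_n$. We get
$$\sum_{y\in\mathcal Y_n}\sqrt{a_yb_y}\le(n+1)e^{r+\epsilon/2}.$$
Lemma B.1(b) now gives $(T+1)^2e^{r+\epsilon/2}\ge e^{\sqrt{2\epsilon T\log2}}/(C_\epsilon T)$, as required. ∎

### B.3 Running recommendations

The claim is trivial if $\kappa=0$. Assume $\kappa>0$, so $t_1=t_2=\epsilon$. Take an $\epsilon$-DP policy with overhead $r$, and let $T$ be large.

**Change of measure.** Fix a transcript $y$ of length $n$. This fixes the arms $A_i\in\{\pm1\}$. By (A.2),
$$e^{n\tau^*}\mathbb P_h(y)=\mathbb E\Big[e^{h\epsilon\sum_iA_i(X_i-p)}\,\pi(y\mid X)\Big]. \tag{B.6}$$
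Here the $X_i$ are independent Bernoulli variables, with mean $u_1$ if $A_i=h$ and mean $u_2$ otherwise.

By privacy, the integrand is nondecreasing in $X_i$ when $A_i=h$, and nonincreasing otherwise. Since $u_1\ge p+\kappa$ and $u_2\le p-\kappa$, changing the means to $p+hA_i\kappa$ can only decrease the expectation.

**Coupling.** Draw an i.i.d. array $\xi_{a,j}$, for $a=\pm1$ and $j\le T$, with values $1,\frac12,0$ and respective probabilities $p-\kappa,\ 2\kappa,\ 1-p-\kappa$. Each entry has mean $p$. Call the entries equal to $\frac12$ *free*.

The $j$-th pull of arm $a$ reads $\xi_{a,j}$. Given signs $\omega$, a non-free entry returns its own value. The $l$-th free entry read returns $(1+a\omega_l)/2$, where $a$ is the arm pulled.

Suppose $y$ reads $\xi^{(1)},\dots,\xi^{(n)}$, of which $k(y)$ are free. Let $Q_\xi(y\mid\omega)$ be $\pi(y\mid x)$ at the resulting rewards $x$, and put $M(y)=\sum_iA_i(\xi^{(i)}-p)$.

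For fixed $y$, random $\xi$ and $\omega=h\mathbf 1$, the rewards are independent with means $p+hA_i\kappa$. They satisfy $\sum_iA_i(x_i-p)=M(y)+hk(y)/2$. Thus (B.6) yields
$$e^{n\tau^*}\mathbb P_h(y)\ge\mathbb E_\xi\Big[e^{-\epsilon|M(y)|}\,e^{\epsilon k(y)/2}\,Q_\xi(y\mid h\mathbf 1)\Big]. \tag{B.7}$$

**A good event.** Let $G$ be the event that, for both arms $a$ and every $m\le T$,
$$\Big|\sum_{j\le m}(\xi_{a,j}-p)\Big|\le T^{1/3},\qquad \#\{j\le m:\xi_{a,j}\text{ is free}\}\ge2\kappa m-T^{3/4}.$$

We use the small deviation theorem of Mogulskii [1974]. For a random walk $W$ with i.i.d. centered steps of variance $\varsigma^2\in(0,\infty)$, and $x_T\to\infty$ with $x_T=o(\sqrt T)$, it states that
$$\log\mathbb P\Big(\max_{m\le T}|W_m|\le x_T\Big)\sim-\frac{\pi^2\varsigma^2T}{8x_T^2}.$$
So the first condition in $G$ has probability $e^{-O(T^{1/3})}$. By Hoeffding's inequality, the second fails with probability at most $2Te^{-2\sqrt T}$. Hence $\mathbb P(G)\ge e^{-O(T^{1/3})}$.

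On $G$, every transcript has $|M(y)|\le2T^{1/3}$. Also, every transcript of length $T$ reads at least $N=\lfloor2\kappa T-2T^{3/4}\rfloor$ free entries.

**Reduction to a private tree.** Fix $\xi\in G$. Let $\mathcal Y_0$ contain the empty transcript. For $1\le k\le N$, let $\mathcal Y_k$ contain the transcripts whose last round reads their $k$-th free entry. Order these transcripts by the prefix relation.

The number $Q_\xi(y\mid\omega)$ is the probability that a run against the environment $(\xi,\omega)$ begins with $y$. For $k<N$, another free entry is certain to be read, so the values of the children sum to that of the parent. Flipping one $\omega_l$ changes one reward along $y$. We therefore have a private tree.

Take the minimum over $h$ in (B.7). A minimum of expectations is at least the expectation of the minimum. Summing over all transcripts and applying Lemma B.1(a) for each $\xi\in G$ gives
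$$\sum_{n=0}^Te^{n\tau^*}\sum_{y\text{ of length }n}\min_h\mathbb P_h(y)\ \ge\ \mathbb P(G)\,e^{-2\epsilon T^{1/3}}\,\frac{e^{\sqrt{\epsilon N\log2}}}{C_\epsilon N}.$$
For $n\ge1$, the inner sum is at most $\sum_h\mathbb P_h(\hat a_n\ne h)$. So the left side is at most $1+2Te^r$. Finally, $\sqrt{\epsilon N\log2}=\sqrt{2\kappa\epsilon T\log2}-O(T^{1/4})$. Taking logarithms completes the proof. ∎

## Appendix C. Differential Privacy Analysis

*Proof of Theorem 5.1.* Fix the sequence of answers. This fixes all public choices. Consider two reward sequences that differ in one entry. Only one register is affected. When that entry is added, the difference $\Delta$ between the two values of the register satisfies $|\Delta|\le1$. Later additions leave $\Delta$ unchanged.

For a comparison with answer $\sigma$, the update $Z\mapsto Z'$ has derivative $q_\sigma\in(0,1)$. So the new difference $\Delta'$ lies between $0$ and $\Delta$.

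Since $\log q_\sigma=-\sigma\epsilon(Z'-Z)$, the log ratio of the two probabilities of this answer has absolute value
$$\epsilon|\Delta-\Delta'|=\epsilon(|\Delta|-|\Delta'|).$$
These terms telescope to at most $\epsilon$. ∎

## Appendix D. Proof of Upper Bound

Comparing a sum with an integral gives, for $R>0$,
$$\sum_{k\ge0}(R-k\log2)_+>\frac{R^2}{2\log2}. \tag{D.1}$$

### D.1 Algorithm 1

A bisection made at counter value $k$ removes more than $(R-k\log2)/\epsilon$ from the width $\beta-\alpha$. The total width ever added is $T=R^2/(2\epsilon\log2)$. By (D.1), the counter never reaches $\lceil R/\log2\rceil$, so every loop ends.

After round $n$, the counter $k$ and the width are deterministic, and $\epsilon(\beta-\alpha)/2\le R-k\log2$.

Fix the stream and one of the $2^k$ answer sequences. Let $E$ be the sum of its absolute jumps. In any round $i\le n$, after the addition, the register is within $E$ of $S_i$.

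Either $\alpha=0$, or by (R1) the register exceeded $\alpha$ in some round $i\le n$. In both cases $\alpha\le S_n+E$. Similarly, either $\beta=n$, or $\beta=c+n-i$ and the register was below $c$ in round $i$. In both cases $\beta\ge S_n-E$. Therefore
$$|nm_n-S_n|\le E+(\beta-\alpha)/2.$$
By (R2), this answer sequence has probability $e^{-\epsilon E}$. Summing over sequences,
$$\mathbb E\,e^{\epsilon|nm_n-S_n|}\le2^ke^{\epsilon(\beta-\alpha)/2}\le e^R.$$
This is (6.1). For Bernoulli data it implies
$$\mathbb E_\mu e^{tnm_n}\le e^{R+n\Lambda_\mu(t)}\qquad(|t|\le\epsilon). \tag{D.2}$$
Markov's inequality and (A.1) show that the overhead is at most $R$. ∎

### D.2 Algorithm 2

Take $T$ large enough that $\zeta\le\epsilon$ and, in Case II, that $\zeta\le\epsilon-t_a$ whenever $t_a<\epsilon$. Then $D\ge\delta$.

Each round has exactly one comparison. Write $J_i$ for its jump, and $Z_n=\sum_{i\le n}(v_i+J_i)$ for the register after round $n$.

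**Invariants.** After round $n$, the current values of $\ell,C,m$ satisfy
$$\ell(Z_m-C)\ge0,\qquad \ell(Z_n-C)\ge-b(n-m)-D. \tag{D.3}$$
These hold initially. They follow from (R1) after a checkpoint or a round without an alarm. After an alarm, the register is beyond the old center by more than $D$, on the side of the new leader. The center moves by only $\delta\le D$, so (D.3) holds again.

Consider an alarm in round $n'$ that overturns leader $\ell'$, last refreshed in round $m'$. Call $I=\{m'+1,\dots,n'\}$ its *window*. Windows of different alarms are disjoint. By (R1) and the first invariant,
$$-\ell'\sum_{i\in I}(v_i+J_i)-b|I|-D\ge0. \tag{D.4}$$

**One answer sequence.** Fix $h$, and let $t=t_1$ if $h=+1$ and $t=t_2$ otherwise. Fix an answer sequence $\boldsymbol\sigma$ of length $n$ that ends with the wrong leader $\ell=-h$. It determines the arms, the alarms, $m$ and $C$.

Let $k_h$ and $k_{-h}$ count the alarms charged to $h$ and $-h$. Then $hC=\delta(k_h-k_{-h})$. The second invariant reads
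$$hC+b(n-m)+D-h\sum_{i\le n}(v_i+J_i)\ge0. \tag{D.5}$$

Given the rewards, the log probability of $\boldsymbol\sigma$ is $-\epsilon\sum|J_i|$, by (R2). Add $t$ times the left side of (D.5). Also add $\zeta$ times the left side of (D.4), for each alarm charged to $h$. This can only increase the expression.

In the added terms, $J_i$ has coefficient $-ht$ outside the windows charged to $h$, and $-ht-\zeta\ell'$ inside them. Every coefficient has absolute value at most $\epsilon$:

- In Case I, such a window has $\ell'=-h$, so the coefficient is $-h(\epsilon-\zeta)$.
- In Case II, such windows exist only if $h=h_0$, and then $t+\zeta\le\epsilon$.

The jump terms, including $-\epsilon\sum|J_i|$, therefore have a nonpositive sum and can be dropped. Let $\mathcal W$ be the union of the windows charged to $h$, and let $\ell_i$ be the leader at the start of round $i$. We obtain
$$\mathbb P_h(\boldsymbol\sigma)\le e^{t(hC+b(n-m)+D)-\zeta Dk_h}\ \mathbb E\exp\Big(-ht\sum_{i\le n}v_i+\zeta\sum_{i\in\mathcal W}(-\ell_iv_i-b)\Big).$$
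The expectation is over independent rewards from the arms fixed by $\boldsymbol\sigma$, with their means under $\mathbb P_h$.

By (A.2), each factor $e^{-htv_i}$ contributes $e^{-\tau^*}$ and changes the reward mean from $\mu_a$ to $u_a$. For $i\in\mathcal W$, the variable $-\ell_iv_i$ has mean $\kappa$ under the new law:

- In Case I, the leader is the worse arm. Pulling it gives mean $p-u_2$, and pulling the other arm gives mean $u_1-p$. The sampling rule chooses the smaller.
- In Case II, $t<\epsilon$, so the new reward mean is $p$ and the mean of $-\ell_iv_i$ is $0=\kappa$.

This variable has range of length $1$. By Hoeffding's lemma, each $i\in\mathcal W$ contributes a further factor at most $e^{\zeta(\kappa-b)+\zeta^2/8}=1$.

Since $\zeta D\ge2t\delta$ and $t\delta\ge\log T$, we also have $thC-\zeta Dk_h\le-(k_h+k_{-h})\log T$. Hence
$$\mathbb P_h(\boldsymbol\sigma)\le e^{-n\tau^*+\epsilon b(n-m)+\epsilon D}\ T^{-(k_h+k_{-h})}. \tag{D.6}$$

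**Summation.** By (D.1), the last checkpoint in (5.1) exceeds $T$. So $n_k\le n<n_{k+1}$ for some $k$. Since $m\ge n_k$,
$$\epsilon b(n-m)\le R-k\log2. \tag{D.7}$$
An answer sequence is determined by its $k$ checkpoint answers and its set of alarm times. Summing (D.6) gives
$$\mathbb P_h(\hat a_n\ne h)\le2^k(1+1/T)^n\,e^{-n\tau^*+R-k\log2+\epsilon D}\le e^{R+\epsilon D+1-n\tau^*}.$$
Finally, $R\le\sqrt{2\kappa\epsilon T\log2}+O(\sqrt{\zeta T})$ and $D=O(\log T/\zeta)$. Both error terms are $O((T\log T)^{1/3})$. This completes the proof of Theorem 6.1. ∎

### D.3 Proof of Proposition 6.2

**(a)** Alternate the arms and add $A_i(X_i-\frac12)$ to the register. Use schedule (5.1) with $b=\frac12$ and $R=\sqrt{\epsilon T\log2}$. Call $\mathrm{Compare}(0)$ only at checkpoints, and announce the latest answer, initially $+1$. Theorem 5.1 gives privacy.

Suppose $n_k\le n<n_{k+1}$ and the announcement is $-h$. Put $m=n_k$, so that $hZ_m\le0$. Since the arms alternate, the inputs up to round $m$ sum to within $\frac12$ of $\sum_{i\le m}v_i$. The absolute jumps therefore sum to at least $h\sum_{i\le m}v_i-\frac12$.

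By (R2) and (A.2), each such answer sequence has probability at most
$$e^{\epsilon/2}\,\mathbb E_he^{-h\epsilon\sum_{i\le m}v_i}=e^{\epsilon/2-m\tau^*}.$$
Sum over at most $2^k$ sequences. Using $\tau^*\le\epsilon/2$ and (D.7), the error is at most $e^{R+\epsilon/2-n\tau^*}$.

Optimality of the constant follows from Theorem 4.1, because $\kappa(\mu,1-\mu)\to\frac12$ as $\mu\to1$.

**(b)** Theorem 5.1 gives privacy. Let arm $1$ be best and fix $a\ne1$. Write $N_1,N_a$ for the counts and $m^{(1)},m^{(a)}$ for the estimates, which are independent.

Let $q\in(\mu_a,\mu_1)$ minimize $N_1d(q,\mu_1)+N_ad(q,\mu_a)$. By the first-order condition, the maximizers in (A.1) have the form $-s/N_1$ and $s/N_a$, with $s\ge0$. By (D.2), with $R=\sqrt{2\epsilon T\log2}$,
$$\mathbb P(m^{(a)}\ge m^{(1)})\le\mathbb E\,e^{s(m^{(a)}-m^{(1)})}\le e^{2R-N_1d(q,\mu_1)-N_ad(q,\mu_a)}.$$
Moving both means to $q$ gives a point in the closure of $\mathrm{Alt}(\theta)$. A union bound over $a$ finishes the proof.

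**(c)** Let $t=\max(t_1,t_2)<\epsilon$. Use a binary tree with $L=\lceil\log_2T\rceil+1$ levels. For a vector $\nu$ of node noises, let $\eta_n(\nu)$ be the sum over the dyadic decomposition of $\{1,\dots,n\}$. Before the experiment, draw $\nu$ with density proportional to
$$\exp\Big(-\frac{\epsilon-t}{L}\|\nu\|_1-t\|\eta(\nu)\|_\infty\Big).$$
This is a norm-based noise distribution in the sense of Hardt and Talwar [2010].

Changing one reward shifts the node sums by a vector $\Delta$ with $\|\Delta\|_1\le L$ and $\|\eta(\Delta)\|_\infty\le1$. So the noisy tree is $\epsilon$-DP. Always pull arm $+1$, and announce it exactly when $S_n+\eta_n\ge np$.

Let $\mathbb E_0$ refer to independent Laplace noises of scale $s=L/(\epsilon-t)$. Then $\mathbb E_0e^{\pm\eta_n/(2s)}\le(4/3)^L$, so
$$\mathbb E_0\|\eta\|_\infty\le2s\big(\log(2T)+L\log\tfrac43\big)=O(\log^2T).$$
By Jensen's inequality,
$$\mathbb E\,e^{t\|\eta\|_\infty}=\big(\mathbb E_0e^{-t\|\eta\|_\infty}\big)^{-1}\le e^{t\mathbb E_0\|\eta\|_\infty}=e^{O(\log^2T)}.$$
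Markov's inequality and (A.2) bound both error probabilities by $e^{-n\tau^*}\,\mathbb E\,e^{t\|\eta\|_\infty}$, which proves the claim. ∎
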